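# Two Neurons and Fair Coins: The Price of Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A Coin-Flipping Neural Network (CFNN) is evaluated many times with fresh randomness and answers by majority. Sieradzki et al. (2022) classified a ball with two such neurons and conjectured that randomness saves neurons on most problems. We determine how far this saving goes and what it costs.

Two sign neurons that read fair coins can classify **every** Boolean function of $d$ bits with $2^{O(d^2)}$ samples. Conversely, for $2\le U\le2^{d/4}$ and almost every Boolean function, $U$ sign or ReLU neurons need $2^{\Omega(d^2/\log U)}$ samples to do noticeably better than guessing. This holds for any depth, any real weights and any number of coins. The exponent is tight for constant $U$ and for $U\ge d^{1+\epsilon}$.

The lower bound rests on a compression theorem for weighted sums of fair coins. As a by-product, the distribution functions of such sums have fat-shattering dimension $\exp(\Theta(\sqrt{\log(1/\gamma)}))$ at scale $\gamma$.

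## 1 Introduction

How much of a neural network can be replaced by coin flips? A randomized classifier needs only a slight preference for the correct label, because repeated sampling reveals that preference. Sieradzki et al. (2022) used this to classify a Euclidean ball with two neurons. They also classified very general functions with a small base network, whose weights come from a generator as large as a deterministic solution.

Two questions remain. Can the whole network, generator included, be small for every problem? If so, how many samples does it need?

Standard arguments leave the second question wide open. A random lookup table for a function of $d$ bits needs doubly exponentially many samples. Fixing the coins and counting networks gives a lower bound of only about $2^d$. We show that for a constant number of neurons the answer is $2^{\Theta(d^2)}$, and we trace how it falls as neurons are added.

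*Table 1. Logarithm of the number of samples needed for almost every Boolean function of $d$ bits.*

| Neurons | Lower bound | Upper bound |
|---|---|---|
| any fixed $U\ge2$ | $\Omega(d^2)$ | $O(d^2)$ |
| $d^{a}$, fixed $a>1$ | $\Omega(d^2/\log d)$ | $O(d^2/\log d)$ |
| $2^{\epsilon d}$, fixed $0<\epsilon\le1/4$ | $\Omega(d/\epsilon)$ | $O(d/\epsilon)$ |

### 1.1 Related Work

**Randomized Networks.** The closest work is Sieradzki et al. (2022). Like them, we measure size in neurons and do not charge for fan-in. They bound the number of samples for the ball, but not for general functions.

**Deterministic Networks.** The hardest Boolean functions need $\Theta(\sqrt{2^d/d})$ threshold gates (Nechiporuk, 1964; Lupanov, 1973). Networks of fixed size become universal with special activations (Maiorov & Pinkus, 1999; Yarotsky, 2021), whereas our constructions use only signs. Capacity bounds for piecewise linear networks count parameters (Goldberg & Jerrum, 1995; Bartlett et al., 2019). We use that method too, but only after compression, since our networks have unboundedly many parameters.

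**Sums of Independent Variables.** Moment matching gives small covers for sums of indicators (Daskalakis & Papadimitriou, 2015) and of categorical vectors (Diakonikolas et al., 2016). The latter paper also builds large packings by varying low-degree moments, an idea our construction shares. De et al. (2018) use shift invariance to learn sums whose terms take values in a small common set. These bounds depend on the number of values available to the summands. We need a bound for arbitrarily many distinct real weights, and know of no earlier one that is subpolynomial in the inverse accuracy.

**Additive Structure and Entropy.** Our use of maximal dissociated sequences follows inverse Littlewood–Offord theory (Tao & Vu, 2009). Controlling shifts of a distribution by entropy increments is a method from random walks (see Benjamini et al., 2015). Li (2026) compares entropies of weighted Bernoulli sums; we need only a crude comparison of this kind, at a positive scale. The stopping argument in Lemma B.2 is that of Ottaviani and Hoffmann-Jørgensen.

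### 1.2 Our Contribution

Let $V_U(f)$ be the least odd $n$ for which some $U$-neuron CFNN, by a majority of $n$ samples, outputs $f(x)$ with probability at least $2/3$ for every $x$. Logarithms are in base 2.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all large $d$ and $2\le U\le2^{d/4}$,*
$$\frac{c\,d^2}{\log U}\ \le\ \log V_U(f)\ \le\ \frac{C\,d^2}{\log(2+U/d)}.$$
*The upper bound holds for every $f:\{0,1\}^d\to\{-1,1\}$. The lower bound holds for all but a fraction $\exp(-2^{d/2})$ of them.*

The upper bound is proved in Section 3 and Appendix A. The lower bound is proved in Section 4 and Appendix B, and it applies to any amplification rule fixed in advance. Appendix C extends it to Gaussian and uniform inputs, dropout, and some hypernetworks.

## 2 Coin-Flipping Neural Networks

A CFNN with $U$ neurons reads a data input $x\in\mathbb R^p$ and independent fair coins $r_1,\dots,r_m\in\{-1,1\}$, where $m$ is arbitrary. Coin $i$ has a weight vector $v_i\in\mathbb R^U$, and we call $X=\sum_i r_iv_i$ a *coin sum*. Neuron $j$ computes
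$$y_j=\phi_j\Big(w_j\cdot x+\theta_j+X_j+\sum_{i<j}c_{ji}y_i\Big).$$
Each $\phi_j$ is the identity, ReLU or $\operatorname{sgn}$, with $\operatorname{sgn}(0)=1$. The last activation is $\operatorname{sgn}$. We write the output $y_U$ as $N(x,r)$ or $F(x,X)$.

Fix $x$ and $j$. If we prescribe the sign of the argument of each earlier neuron, the argument of neuron $j$ becomes an affine function of $X$. We call these functions the *gate forms* at $x$. There are fewer than $2^U$ of them, and their signs determine $F(x,X)$. Each is a polynomial of degree at most $U$ in $X$ and the weights jointly.

**Fact 2.1** (Warren, 1968; Goldberg & Jerrum, 1995). *Any $M$ polynomials of degree at most $U$ in $P$ real variables have at most $(8eUM)^P$ sign patterns.*

### 2.1 Amplification

The *mean output* is $e_N(x)=\mathbb E_rN(x,r)$. The network classifies $f$ with *margin* $\gamma$ if $f(x)e_N(x)\ge\gamma$ for all $x$. By Hoeffding's inequality, a majority of $O(\gamma^{-2})$ samples then suffices.

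**Definition 2.2.** An *amplification rule* is a sequence of maps $A_n:\{-1,1\}^n\to\{-1,1\}$. The *$n$-sample accuracy* of $N$ is the probability that $A_n(N(x,r^1),\dots,N(x,r^n))=f(x)$, for uniform $x\in\{0,1\}^d$ and independent coin vectors $r^1,\dots,r^n$.

## 3 Classification of an Arbitrary Boolean Function

With one neuron, $e_N(x)$ is monotone in $w_1\cdot x$, so only halfspaces can be classified. A second neuron removes this restriction.

**Theorem 3.1.** *Every $f:\{0,1\}^d\to\{-1,1\}$ is classified with margin $2^{-O(d^2)}$ by two sign neurons.*

We first show that two neurons can test an equation.

**Lemma 3.2.** *Let $W,Z$ be bounded affine functions of the inputs and of existing neurons, with $|Z|>|W|$ whenever $Z\ne0$. Two further sign neurons produce mean output $\mathbb E[\operatorname{sgn}(W)\mathbf 1_{Z=0}]$.*

*Proof.* Take a new coin $t$ and a constant $B>\sup(|W|+|Z|)$. Put
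$$y_1=\operatorname{sgn}(W+Z-B(1+t)),\qquad y_2=\operatorname{sgn}(W-Z+B(2y_1+1+t)).$$
Then $y_2=\operatorname{sgn}(W+Z)$ if $t=-1$, and $y_2=\operatorname{sgn}(W-Z)$ if $t=1$. These two values cancel unless $Z=0$. ∎

**A First Attempt.** Read inputs as integers in $[0,2^d)$, and take a random bit $q_y$ for each input $y$. Let
$$W=\sum_yq_yf(y),\qquad Z=2^{d+1}\Big(\sum_yq_y(2^d+y)-2^d-x\Big).$$
Here $Z=0$ exactly when $q_x$ is the only nonzero bit. With fair bits the margin is $2^{-2^d}$. If instead $\Pr[q_y=1]=2^{-d}$, the margin is at least $2^{-d}/e$. So no argument that applies to all independent random inputs can prove our lower bound.

To do better with fair coins, we store $f$ in mixed moments. Let $D$ be odd. Pad $x$ with zeros and cut it into $D$ blocks $x^1,\dots,x^D$ of equal length. Let $\kappa_j$ be the $j$th cumulant of a fair sign. The number $\kappa_{D+1}=\tanh^{(D)}(0)$ is a tangent number up to sign, hence a nonzero integer.

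Take a coin $r_{y,\sigma}$ for each $y\in\{0,1\}^d$ and $\sigma\in\{-1,1\}^D$. For each block index $j$ and block value $u$, define
$$Y_0=\operatorname{sgn}(\kappa_{D+1})\sum_{y,\sigma}f(y)\,\sigma_1\cdots\sigma_D\,r_{y,\sigma},\qquad Y_{j,u}=\sum_{y:\,y^j=u}\ \sum_\sigma\sigma_j\,r_{y,\sigma}.$$

**Lemma 3.3.** *For $J\subseteq[D]$, the moment $\mathbb E[Y_0\prod_{j\in J}Y_{j,x^j}]$ equals $2^D|\kappa_{D+1}|f(x)$ if $J=[D]$, and $0$ otherwise.*

*Proof.* The joint cumulant of $a$ linear forms in independent coins is $\kappa_a$ times the sum, over coins, of the product of their $a$ coefficients.

Consider a nonempty proper subfamily of $Y_0,Y_{1,x^1},\dots,Y_{D,x^D}$. For each $y$, the product of coefficients is a multiple of a nontrivial character of $\sigma$, so it sums to zero over $\sigma$. For the full family only $y=x$ contributes, and the cumulant is $2^D|\kappa_{D+1}|f(x)$.

A joint moment is the sum, over partitions of the family, of products of joint cumulants. Only the one-part partition of the full family gives a nonzero term. ∎

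Put $M=2^{d+D+1}$. All the $Y$'s are even integers of absolute value at most $M/2$. Using $\log M$ new coins with weights $1,2,4,\dots$, form a variable $\omega$ that is uniform on the odd integers in $(-M,M)$. For even $y$ with $|y|\le M$,
$$\mathbb E\operatorname{sgn}(y+\omega)=y/M.\tag{1}$$

*Proof of Theorem 3.1.* Choose the odd $D\in\{d,d+1\}$, so that blocks are single bits. For $j\in[D]$ and $u\in\{0,1\}$, use new coins to form $\rho_{j,u}$, the sum of independent uniform elements of $\{0,\dots,2M-1\}$ and $\{0,\dots,4M-1\}$. Then
$$\Pr[\rho_{j,u}=t]=\frac{\min(t+1,2M)}{8M^2}\qquad(0\le t<4M).$$
Define
$$Z_{j,u}=\rho_{j,u}-Y_{j,u}-(M-1)-2M|x^j-u|,\qquad Z=\sum_{j,u}(8M)^{2j-u}Z_{j,u},\qquad W=Y_0+\omega.$$
These are affine in the input bits and the coins. Each $Z_{j,u}$ is an integer of absolute value less than $8M$. Hence $Z=0$ exactly when all $Z_{j,u}$ vanish, and otherwise $|Z|\ge8M>|W|$.

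Condition on the $Y$'s. The events $Z_{j,u}=0$ are then independent of each other and of $\omega$. Such an event has probability $(M+Y_{j,u})/(8M^2)$ if $u=x^j$, and $2M/(8M^2)$ otherwise. Lemma 3.2, (1) and Lemma 3.3 give
$$e_N(x)=\frac{(2M)^D}{M(8M^2)^{2D}}\ \mathbb E\Big[Y_0\prod_{j=1}^D(M+Y_{j,x^j})\Big]=\gamma_df(x),$$
where $\gamma_d\ge(8M^2)^{-2D}=2^{-O(d^2)}$. ∎

**Real Inputs.** Suppose $f$ is constant on the half-open cells of the grid of side $2^{-a}$ in $[0,1)^p$, and put $d=ap$. Guess a cell with $d$ new coins and use the guess as the input of the construction above. Let $2p$ sign neurons compare $x$ with the faces of that cell, and add $(8M)^{2D+1}$ times the number of failed comparisons to $Z$. Now $Z=0$ forces a correct guess. So $2p+2$ neurons classify $f$ with margin $2^{-d}\gamma_d$, without a separate generator.

## 4 CFNNs with Unlimited Coins

**Theorem 4.1.** *There is an absolute $c>0$ with the following property. Let $d$ be large, let $2\le U\le2^{d/4}$, and fix an amplification rule. For all but a fraction $\exp(-2^{d/2})$ of the Boolean functions, every $U$-neuron CFNN has $n$-sample accuracy at most $\frac12+2^{-cd}$ for every $n\le2^{cd^2/\log U}$.*

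The proof replaces the coins by a source with few parameters. For a real random variable $Y$, let $\operatorname{conc}(Y)=\sup_a\Pr[a\le Y\le a+1]$. Call a triple of integers $(U,b,s)$ *admissible* if
$$U\ge2,\qquad b\ge s\ge\max\{s_0,\,10\log(Ub)\},$$
where $s_0$ is a large absolute constant. Put $L=U+11b$ and $\beta=2^{-L}$.

**Theorem 4.2** (Compression). *Let $(U,b,s)$ be admissible, and let $X$ be a coin sum in $\mathbb R^U$ with $\operatorname{conc}(X_j)\ge\beta$ for all $j$. There is a sum $X^*$ of at most $T=2^{7s}$ independent random vectors, each taking at most $R=U^{O(b/s)}$ values, and a coupling such that*
$$\Pr[\|X-X^*\|_\infty>2L]\le2^{-b-4}.$$

Informally, the smoothed sum has little entropy, however many coins it contains. The coins can therefore be cut into few blocks, each of which is a single coin or barely shifts the distribution of the earlier coins. All such small shifts lie close to one linear space of low dimension, so Carathéodory's theorem replaces each block by a few atoms. The full proof is in Appendix B.

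We next remove the concentration assumption and count networks.

**Theorem 4.3.** *There is an absolute $C\ge1$ with the following property. For admissible $(U,b,s)$ and finite $\mathcal X\subset\mathbb R^p$, the mean outputs of $U$-neuron CFNNs on $\mathcal X$ have a $2^{-b}$-cover $\mathcal C\subset[-1,1]^{\mathcal X}$ in the supremum norm with*
$$\log|\mathcal C|\le p\log(2|\mathcal X|)\,2^{Cs}\,U^{Cb/s}.$$

*Proof.* **Choosing coordinates.** Raise the bias of each sign neuron slightly, so that its argument is never zero on $\mathcal X\times\{-1,1\}^m$ and no value changes. The output is now insensitive to small perturbations of $X$. For each coordinate, add $L+1$ coins acting only on that coordinate, with weights $\epsilon,\epsilon/2,\dots,\epsilon/2^L$. For small $\epsilon$ the output is unchanged, and every affine hyperplane now has probability at most $\beta/2$.

Let $\mathcal L=\{\ell\in\mathbb R^U:\operatorname{conc}(\ell\cdot X)\ge\beta\}$. This set contains a neighborhood of $0$. It is also bounded: each $\ell\in\mathcal L$ varies by at most $1$ on a subset of the support of mass at least $\beta$, there are finitely many such subsets, and each affinely spans $\mathbb R^U$.

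Choose $\ell_1,\dots,\ell_U\in\mathcal L$ whose absolute determinant is at least half the supremum. By Cramer's rule, every element of $\mathcal L$ has coefficients of absolute value at most $2$ in this basis. Thus $\tilde X=(\ell_j\cdot X)_j$ satisfies the hypothesis of Theorem 4.2, and
$$\operatorname{conc}(a\cdot\tilde X)<\beta\quad\text{whenever }\|a\|_\infty=3.\tag{2}$$

**Replacing the coins.** Apply Theorem 4.2 to $\tilde X$ to get $\tilde X^*$, and let $X^*$ be this vector in the original coordinates. Fix $x$. Rescale each nonconstant gate form so that its linear part is $a\cdot\tilde X$ with $\|a\|_\infty=3$.

When $\|\tilde X-\tilde X^*\|_\infty\le2L$, such a form can change sign only if its value at $X$ lies in $[-6UL,6UL]$. By (2), this happens for some form with probability at most $2^U\cdot12UL\beta\le2^{-b-4}$. Therefore
$$|e_N(x)-\mathbb EF(x,X^*)|\le2^{-b-2}.\tag{3}$$

**Counting.** Pad $X^*$ to exactly $T$ summands with $R$ listed values each. Record two items:

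- the $TR$ probabilities, rounded down to multiples of $2^{-b-1}/(TR)$;
- the table of values of $F$, for all $x\in\mathcal X$ and all $R^T$ choices of one listed value per summand.

Equal records give values of $\mathbb EF(x,X^*)$ within $2^{-b-1}$. By (3), they give mean outputs within $2^{-b}$. One representative per record is therefore a cover.

For each of the at most $3^U$ choices of activations, the table is determined by the signs of at most $|\mathcal X|R^T2^U$ polynomials. These have degree at most $U$ in at most $U(p+U+TR)$ variables, namely the weights and the listed values. By Fact 2.1, the logarithm of the number of records is
$$O\Big(U(p+U+TR)(\log|\mathcal X|+T\log R+U)+TR\,(b+\log TR)\Big).$$
Since $U,b\le2^s$, this has the stated form. ∎

*Proof of Theorem 4.1.* Accuracy equals $\frac12+\frac12\mathbb E_x[f(x)g(x)]$, where $g(x)$ is the expected amplified output. For a fixed $[-1,1]$-valued $g$ and uniformly random $f$, Hoeffding's inequality gives
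$$\Pr_f\big[\mathbb E_x[fg]>2^{-d/16}\big]\le\exp(-2^{7d/8}/2).\tag{4}$$
So we can afford a union bound over $2^{O(2^{3d/4})}$ functions $g$ for each $n\le2^{d^2}$. Put $s=\lfloor d/(4C)\rfloor$, with $C$ from Theorem 4.3, and take $c$ small in terms of $C$.

Suppose first that $\log U\le s/20$, and put $b=\lfloor s^2/\log U\rfloor\ge20s$. The triple $(U,b,s)$ is admissible, and Theorem 4.3 gives $\log|\mathcal C|\le d(d+1)2^{d/2}$. By coupling the samples, $g(x)$ is an $n$-Lipschitz function of $e_N(x)$. Since $n\le2^{b/2}$, replacing $e_N$ by its representative changes $g$ by at most $2^{-b/2}\le2^{-10s}$. Now apply (4) to the representatives.

If $\log U>s/20$, then $n\le2^{d/4}$. Fix the $n$ coin vectors so that the accuracy does not decrease. The resulting classifier is determined by the activations and the signs of at most $n2^{d+U}$ polynomials of degree at most $U$ in $U(d+U+n)$ variables. By Fact 2.1 there are $2^{O(2^{3d/4})}$ such classifiers, and (4) applies again. ∎

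The two bounds also determine the capacity of scalar coin sums. Recall that a class *$\gamma$-shatters* a set if there are fixed levels, one per point, that its members can exceed or undershoot by at least $\gamma$ in every pattern.

**Corollary 4.4.** *As $\gamma\to0$, the largest set $\gamma$-shattered by the functions $t\mapsto\Pr[\sum_ir_iv_i\le t]$, over all finite real sequences $v$, has size $\exp(\Theta(\sqrt{\log(1/\gamma)}))$.*

*Proof.* These functions are $(1+e_N)/2$ for $N=\operatorname{sgn}(t-X)$. Apply Theorem 4.3 with $U=2$, $b=\lceil\log(1/\gamma)\rceil$ and $s=\lceil\sqrt b\,\rceil$. Different patterns need different representatives, so a shattered set satisfies $|\mathcal X|\le\log(2|\mathcal X|)\,2^{O(\sqrt b)}$.

Conversely, in the proof of Theorem 3.1 the law of $Z$ does not depend on $f$, and
$$\Pr[W+Z\ge0]=\tfrac12+\tfrac12\mathbb E[\operatorname{sgn}(Z)\mathbf 1_{Z\ne0}]+\tfrac12\gamma_df(x).$$
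Moreover $W+Z=t(x)-X$, where $t(x)=\mathbb EZ$ does not depend on $f$ and the coin sum $X$ does not depend on $x$. The $2^d$ points $t(x)$ are therefore $(\gamma_d/2)$-shattered. ∎

### 4.1 Neurons vs. Samples Tradeoff

Sieradzki et al. count the neurons that process data, $DC$, and those that process randomness, $RC$. They conjecture that minimizing $DC+RC$ requires randomness. For almost every Boolean function this holds in an extreme form. Theorem 3.1 achieves $DC=RC=2$, while Theorem 4.1 with $n=1$ shows that a deterministic network needs more than $2^{d/4}$ neurons.

They also consider computational complexity, the product of neurons and samples. Here the comparison is reversed for small networks. For almost every function, a CFNN with $2^{o(d)}$ neurons needs $2^{\omega(d)}$ samples, so it is superpolynomially slower than a deterministic lookup table. A number of samples polynomial in the table size $2^d$ allows $2^{\epsilon d}$ neurons for any fixed $\epsilon$, and the degree of that polynomial is $\Theta(1/\epsilon)$.

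## 5 Conclusion

Fair coins reduce every Boolean classification problem to two neurons, at an optimal cost of $2^{\Theta(d^2)}$ samples. Two questions remain open. When $U$ grows but is at most $d^{1+o(1)}$, the exponents in Theorem 1.1 differ by a factor of up to $O(\log d)$; we expect the upper bound to be the correct one. Also, the lower bound does not cover networks that multiply two real-valued random quantities, such as deep ReLU networks with all weights generated at random.

## A Another Construction, with More Neurons

We complete the upper bound of Theorem 1.1. Theorem 3.1 covers $U<64d$. Otherwise let $k=\lfloor\log(U/(8d))\rfloor$, so that $3\le k\le d$. Use blocks of length $k$, and let $D$ be the least odd integer with $D\ge d/k$. Then $D\le3d/k\le d$.

Take independent copies $\omega_0,\dots,\omega_D$ of $\omega$, and form the neurons
$$g_0=\operatorname{sgn}(Y_0+\omega_0),\qquad g_{j,u}=\operatorname{sgn}\big(Y_{j,u}+\omega_j+2M\|x^j-u\|_1\big).$$
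The distance $\|x^j-u\|_1$ is affine on the cube, and $g_{j,u}=1$ unless $u=x^j$. The number $t$ of neurons equal to $-1$ is thus at most $D+1$, and it is affine in their outputs. Their product is
$$(-1)^t=1+\sum_{i=1}^{D+1}(-1)^i\big(1+\operatorname{sgn}(t-i)\big),$$
which takes $D+2$ further sign neurons. The total is $D2^k+D+3\le U$.

By (1) and Lemma 3.3, the mean output is $2^D|\kappa_{D+1}|f(x)/M^{D+1}$. The margin is therefore $2^{-O(d^2/k)}$, and $k=\Theta(\log(2+U/d))$. ∎

## B Proof of Theorem 4.2

Set
$$Q=2^s,\qquad G=2L,\qquad\eta=Q^{-3},\qquad D=\lceil9b/s\rceil.$$
Admissibility gives $Q\le2^b$, $D\le b$ and $L\le6Ub$. Since $s_0$ is large, each quantity below that is $O((Ub)^8)$ is less than $Q$.

After translating $X$ and renaming the weights, write $X=\sum_iq_iv_i$ with fair $q_i\in\{0,1\}$. For a set $S$ of coins, let $X_S=\sum_{i\in S}q_iv_i$. Let $\mu_S$ be the density of $X_S+\xi$, where $\xi$ is independent and uniform on $[0,1]^U$. Let $h(S)$ be its differential entropy in nats. Write $\tau_z$ for translation by $z$, and $\Delta_z=\tau_z-\mathrm{id}$.

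### B.1 Cutting the Coins into Blocks

For disjoint sets $B,S$, put $\operatorname{sp}(B,S)=\mathbb E\|\Delta_{X_B-X'_B}\mu_S\|_1$, where $X'_B$ is an independent copy of $X_B$. Pinsker's inequality and the triangle inequality give
$$h(S\cup B)-h(S)=\mathbb E\,\mathrm{KL}(\tau_{X_B}\mu_S\,\|\,\mu_{S\cup B})\ge\tfrac18\operatorname{sp}(B,S)^2.\tag{5}$$

**Lemma B.1.** *For every $S$, we have $0\le h(S)\le H$, where $H=O(UL^2)$.*

*Proof.* We have $h(\emptyset)=0$, and $h$ is monotone by (5). By subadditivity over coordinates, it suffices to treat one coordinate $Y=\sum_iq_iw_i$ of the full sum.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states, for fair bits, that
$$\operatorname{conc}(Y)\le C_0\Big(\sum_i\min(w_i^2,1)\Big)^{-1/2}$$
with $C_0$ absolute. Hence $\sum_i\min(w_i^2,1)\le K:=\lceil C_0^2/\beta^2\rceil$.

Choose a maximal index set $A$ whose subset sums are pairwise more than $1$ apart. Conditioning on the other coins gives $\beta\le2^{-|A|}$, so $|A|\le L$. By maximality, each $w_i$ is a $\{-1,0,1\}$-combination of the weights in $A$ plus an error $e_i$ with $|e_i|\le1$. When $|w_i|\le1$, use the empty combination.

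At most $K$ combinations are nonempty, and $\sum_ie_i^2\le K$. So $Y=Y'+Y''$, where $Y'$ takes at most $(2K+1)^L$ values and $\operatorname{Var}Y''\le K$. The entropy of $Y+\xi_1$ is at most the discrete entropy of $Y'$ plus the differential entropy of $Y''+\xi_1$. This is at most
$$L\ln(2K+1)+\tfrac12\ln(2\pi e(K+1))=O(L^2).\qquad∎$$

Given disjoint sets $S_1,\dots,S_G$ of coins, define
$$\|z\|_*=\max_g\|\Delta_z\mu_{S_g}\|_1.$$
This function is symmetric and subadditive, and $\|z\|_*\le2U\|z\|_\infty$.

**Lemma B.2.** *The coins can be cut into at most $Q^7$ consecutive blocks such that each block $B$ is a single coin or has the following property. There are disjoint sets $S_1,\dots,S_G$ of coins preceding $B$, and a point $z_0$, with $\Pr[\|X_B-z_0\|_*>\eta]\le\beta$.*

*Proof.* Put $\delta=\eta/(20GL)$, and start with all $S_g$ empty. In each round, take the shortest initial run $B^+$ of unused coins with $\operatorname{sp}(B^+,S_g)>\delta$ for some $g$. Its last coin forms one block. Its other coins form a block $B$, associated with the current sets $S_1,\dots,S_G$. Then add $B^+$ to that $S_g$. If there is no such run, the remaining coins form the last block.

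By (5), every round but the last increases $\sum_gh(S_g)$ by at least $\delta^2/8$. The number of blocks is therefore $O(GH/\delta^2)=O(UL^7)Q^6\le Q^7$.

For a block $B$ as above, $\mathbb E\|X_B-X'_B\|_*\le a:=G\delta$. For $I\subseteq B$, let $W_I=\sum_{i\in I}(q_i-q'_i)v_i$. This is a difference of two dependent copies of $X_B$. Comparing both with a third, independent copy gives $\mathbb E\|W_I\|_*\le2a$. Consequently
$$\|v_i\|_*\le4a\quad(i\in B),\qquad\Pr[\|W_I\|_*>8a]\le\tfrac14.$$

Along any run $I$, the probability that some partial sum has size above $16a$ is at most $1/3$. Indeed, after the first such time the remainder has size at most $8a$ with probability at least $3/4$, and this forces $\|W_I\|_*>8a$.

Now scan $B$, restarting the partial sum whenever its size exceeds $16a$. Each completed segment has size at most $20a$. So $\|W_B\|_*>20aL=\eta$ requires $L$ completed segments, which has probability at most $3^{-L}\le\beta$. Fixing a suitable value $z_0$ of $X'_B$ finishes the proof. ∎

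### B.2 Small Shifts Lie Near a Space of Low Dimension

Fix disjoint $S_1,\dots,S_G$ and put $\mu=\mu_{S_1}*\cdots*\mu_{S_G}$. Applying each difference to its own factor gives
$$\|\Delta_{z_1}\cdots\Delta_{z_D}\mu\|_1\le\prod_{i=1}^D\|z_i\|_*.\tag{6}$$

**Lemma B.3.** *A subset of $\{z:\|z\|_*\le1/8\}$ with pairwise $\ell_\infty$-distances greater than $\beta$ has at most $2^{4UL}$ points.*

*Proof.* Let $\nu$ be the $j$th marginal of $\mu$. Removing independent summands cannot decrease $\operatorname{conc}$, so $\nu$ gives mass at least $\beta$ to an interval of length $G+1$. By Cauchy–Schwarz,
$$\|\nu\|_2^2\ge\frac{\beta^2}{G+1}\ge2\beta^3\ge4^{-(G-1)}.$$

Let $\|z\|_*\le1/4$ and $w=z_j$. Each of the $G$ convolution factors of $\nu$ is a density bounded by $1$, and its $\Delta_w$-difference has $L^1$ norm at most $1/4$. Young's inequality gives $\|\Delta_w^{G-1}\nu\|_2\le4^{-(G-1)}$. By Plancherel's theorem and Jensen's inequality,
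$$\left(\frac{\|\Delta_w\nu\|_2}{\|\nu\|_2}\right)^{G-1}\le\frac{\|\Delta_w^{G-1}\nu\|_2}{\|\nu\|_2}\le2^{-(G-1)}.$$
Hence $\langle\tau_w\nu,\nu\rangle\ge\frac78\|\nu\|_2^2\ge\beta^3$. This autocorrelation is nonnegative and integrates to $1$ over $w$, so such $w$ lie in a set of measure at most $\beta^{-3}$.

It follows that $\{z:\|z\|_*\le1/4\}$ has volume at most $\beta^{-3U}$. Cubes of side $\beta$ centered at the given points are disjoint and lie in this set, because $U\beta\le1/8$. There are at most $\beta^{-4U}$ of them. ∎

**Lemma B.4.** *There is a subspace $E\subset L^1(\mathbb R^U)$ of dimension $U^{O(b/s)}$ such that $\tau_z\mu$ is within $2\cdot2^{-9b}$ of $E$ whenever $\|z\|_*\le\eta$.*

*Proof.* Let $P=\{z:\|z\|_*\le\eta\}$.

**Generators.** Call $u_1,\dots,u_k\in P$ *dissociated* if $\|\sum_ia_iu_i\|_\infty>\beta$ for every nonzero integer vector $a$ with $\|a\|_\infty<Q$. If $k\le Q$, the $Q^k$ combinations with coefficients in $\{0,\dots,Q-1\}$ satisfy the hypothesis of Lemma B.3. Hence $k\le4UL/s<Q$. Subsequences of dissociated sequences are dissociated, so longer ones do not exist.

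Take a dissociated sequence of maximum length $k$. For every $z\in P$ there are then integers $q,a_i$ with
$$qz=\sum_ia_iu_i+e,\qquad1\le q<Q,\quad|a_i|<Q,\quad\|e\|_\infty\le\beta.\tag{7}$$
Let $E$ be spanned by the functions $\Delta_u^\alpha\mu=\Delta_{u_1}^{\alpha_1}\cdots\Delta_{u_k}^{\alpha_k}\mu$ with $|\alpha|<D$. Since $k/D\le3U^2$,
$$\dim E\le\binom{k+D}{D}\le\big(e(1+3U^2)\big)^D=U^{O(b/s)}.$$

**Newton expansion.** For any $w_1,\dots,w_l\in P$ and $a\in\mathbb Z^l$, we claim that
$$\Big\|\tau_{\sum_ia_iw_i}\mu-\sum_{|\alpha|<D}\prod_i\binom{a_i}{\alpha_i}\,\Delta_w^\alpha\mu\Big\|_1\le(\|a\|_1\eta)^D.\tag{8}$$
View the expression inside the norm as a function of $a$. Its forward differences of order less than $D$ vanish at $0$. Those of order $D$ have norm at most $\eta^D$ everywhere, by (6). Summing along a shortest lattice path from $0$ to $a$ shows, by induction on $j$, that those of order $D-j$ have norm at most $\|a\|_1^j\eta^D$ at $a$. The case $j=D$ is (8).

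**Removing the denominator $q$.** Interpolate at the point $1$ from the nodes $0,q,\dots,(D-1)q$. The Lagrange coefficients satisfy
$$|\lambda_j|=\prod_{i\ne j}\frac{|1/q-i|}{|j-i|}\le\binom{D-1}{j},\qquad\text{so}\qquad\sum_j|\lambda_j|\le2^{D-1}.$$
Interpolation is exact for polynomials of degree less than $D$. Thus (8), applied with the single vector $z$, gives
$$\Big\|\tau_z\mu-\sum_j\lambda_j\tau_{jqz}\mu\Big\|_1\le(2DQ\eta)^D.$$
By (7), and (8) applied with $u_1,\dots,u_k$, each $\tau_{jqz}\mu$ is within $2UD\beta+(DkQ\eta)^D$ of $E$. Since $2D(k+1)\le Q$, the distance from $\tau_z\mu$ to $E$ is at most
$$\big(2D(k+1)Q\eta\big)^D+2^DUD\beta\le Q^{-D}+2^{-9b}\le2\cdot2^{-9b}.\qquad∎$$

### B.3 Replacing the Blocks

Let $B$ be a block from Lemma B.2 that is not a single coin. Let $z_0,\mu,P,E$ be the objects associated with it. Let $Z$ be $X_B-z_0$ conditioned to lie in $P$. For each value $z$ of $Z$, choose $\Pi(z)\in E$ within $2\cdot2^{-9b}$ of $\tau_z\mu$.

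By Carathéodory's theorem, there is a random vector $Z^*$, supported on at most $\dim E+1\le R$ of these values, with $\mathbb E\Pi(Z^*)=\mathbb E\Pi(Z)$. Put $X_B^*=z_0+Z^*$. Then
$$\|\mathbb E\tau_{X_B}\mu-\mathbb E\tau_{X_B^*}\mu\|_1\le2\beta+4\cdot2^{-9b}\le6\cdot2^{-9b}.\tag{9}$$

Let $\Xi$ be a sum of $G$ independent copies of $\xi$. In $X+\Xi$, replace the sums $X_B$ by independent vectors $X_B^*$, **from the last block to the first**, leaving single coins unchanged.

When $B$ is replaced, all coins in its sets $S_1,\dots,S_G$ are still present. Together with $\Xi$, they form an independent summand with density $\mu$. The remaining summands are independent too, and convolution with their law does not increase $L^1$ distance. So (9) bounds the error of each step.

There are at most $Q^7\le2^{7b}$ steps. The resulting sum $X^*$ therefore satisfies
$$d_{\mathrm{TV}}(X+\Xi,\ X^*+\Xi)\le3\cdot2^{-2b}\le2^{-b-4}.$$
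Couple the two smoothed sums so that they agree outside an event of this probability. Both noise vectors lie in $[0,G]^U$, so agreement implies $\|X-X^*\|_\infty\le G=2L$. ∎

## C Other Sources of Randomness

**Gaussian and Uniform Inputs.** Suppose some of the independent random inputs are Gaussian or uniform on an interval. With all other inputs fixed, the output as a function of one such input is constant on each of at most $2^U$ intervals, because every activation pattern defines a convex set. Replacing that input by a translated coin sum within Kolmogorov distance $\epsilon$ changes $e_N$ by at most $2^{U+1}\epsilon$.

Such coin sums exist for every $\epsilon$, by the central limit theorem or by binary expansion. Accuracy is continuous in $e_N$, so Theorem 4.1 holds unchanged. A Bernoulli input of arbitrary bias is obtained from a uniform input at the cost of one sign neuron.

**Dropout and Random Weights.** If $t\in\{0,1\}$ and $|y|\le B$, then
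$$ty=\operatorname{ReLU}\big(y+B(2t-1)\big)-Bt.$$
If $y$ is unbounded, this holds with probability tending to $1$ as $B\to\infty$. Theorem 4.1 therefore allows any product with one two-valued factor, provided the product is counted as a neuron. This covers dropout masks, random weights on the input bits, and hypernetworks in which a ReLU generator supplies the weights of a network of sign neurons.
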